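# Exact Secrecy Capacity Region of the MIMO Gaussian Z Interference Channel When the Unidirectional Cooperation Rate Reaches the Capacity of the Confidential Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the 2-user Gaussian Z interference channel (Z-IC) in which the interfering transmitter has a lossless link of rate $C_G$ to the other transmitter and must keep its message weakly secret from the receiver it disturbs. An outer bound is derived for every $C_G$, any number of antennas, and all channel matrices and powers, with stochastic encoders. It equals the secrecy capacity region whenever $C_G$ is at least the point-to-point capacity of the interfering user. The converse uses optimal transport to couple the noise at the intended receiver with the possibly non-Gaussian signal that masks the message. For single antennas, the region is given in closed form. The threshold on $C_G$ is then shown to be necessary if $\mathrm{INR}<\mathrm{SNR}_2(1+\mathrm{SNR}_1)$, while half a bit of cooperation suffices otherwise. Finally, for the symmetric channel with $2(1+\mathrm{SNR})\le\mathrm{INR}\le\mathrm{SNR}^2/8$, the corner at which the non-interfering user has its interference-free rate is shown to require exactly $0.5\log\frac{(1+\mathrm{SNR})^3}{\mathrm{SNR}\cdot\mathrm{INR}}$ of cooperation, which a lattice scheme attains. Below the thresholds, the entire region is not determined.

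## I. Introduction

A transmitter that disturbs a neighboring receiver also exposes its message to that receiver. The Z-IC is the smallest model with both effects. In the version of Mohapatra, Murthy and Lee [1], [2], transmitter 2 causes the interference and has a link of rate $C_G$ to transmitter 1. Its message must be hidden from receiver 1. The motivating example is a femtocell base station with a backhaul link to a macro base station.

Transmitter 1 can spend its power on its own data, on canceling the confidential signal, or on masking it. This work determines the best use of that power when the link is fast enough. For single antennas, it also determines how fast the link has to be.

### A. Prior works

In [1], [2], the linear deterministic version of the model is solved and bounds are given for the Gaussian version. The Gaussian sum capacity is found within 2 bits in the weak/moderate interference regime [2]. The case without cooperation is studied in [3], [4], and its secure generalized degrees of freedom are found in [5]. Without secrecy, the region with conferencing encoders is known within a constant gap [6].

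For large $C_G$, transmitter 1 acts as a cognitive radio. Without secrecy, the cognitive channel is solved under weak interference [7], [8]. The exact Gaussian secrecy results of [9], [10] protect the *cognitive* message. Here, the *primary* message is protected, and both encoders may randomize. The MIMO wiretap channel [11]–[13] and the MIMO broadcast channel with confidential messages [14] are solved. The latter gives an outer bound for the present model, but it lets the input of transmitter 2 depend on the message of user 1.

Three known tools are used in this work:

- Sato's device of choosing the correlation between the receiver noises [15], applied to wiretap channels in [11], [12].
- Talagrand's inequality [16] and its entropy-power form in [17]. Transport methods were applied to interference channels in [18].
- Dirty paper coding [19] in its lattice form [20]. Its dependence on the interference only modulo a lattice is exploited in [21].

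### B. Contributions

1. An outer bound is derived for the MIMO Z-IC for every $C_G$ (Theorem 1). The new step is to correlate the noise of receiver 2 with the sum of the noise of receiver 1 and the codeword of user 1. The coupling depends on the code, and its strength is governed by the rate of user 1.
2. The bound is the secrecy capacity region if $C_G$ is at least the capacity of link 2 (Theorem 2). No condition on the channel matrices or the SNR is needed.
3. For single antennas, the boundary is found in closed form (Theorem 3). If $\mathrm{INR}<\mathrm{SNR}_2(1+\mathrm{SNR}_1)$, the region stops growing at exactly $C_G=0.5\log(1+\mathrm{SNR}_2)$ (Theorem 4).
4. For single antennas, in an explicit part of the high interference regime, the least cooperation rate for the corner with maximal $R_1$ is found exactly (Theorem 5). It is attained by a lattice scheme that conveys only part of the codeword.

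*Notation:* Logarithms are natural unless bits are stated. $|\cdot|$ is the determinant of a matrix, $\preceq$ is the semidefinite order, and $(x)^+=\max\{0,x\}$. A block of $N$ channel uses is written as a matrix with $N$ columns. $\Xi_t$ denotes a fresh block of i.i.d. $\mathcal N(0,t)$ entries, independent of everything else.

*Organization:* Section II gives the model. Sections III and IV treat the MIMO and single-antenna channels. Section V contains a numerical example, and Section VI concludes. The proofs are in the Appendices.

## II. System Model

The received signals are

$$y_1=H_1x_1+H_cx_2+z_1,\qquad y_2=H_2x_2+z_2,\tag{1}$$

where the real matrices $H_1,H_c,H_2$ are arbitrary and the noises are i.i.d. standard Gaussian. The messages $W_1,W_2$ are independent and uniform.

Transmitter 2 maps $W_2$, possibly at random, to a codeword $X_2$ and an index $V$ that takes at most $e^{NC_G}$ values. Transmitter 1 maps $(W_1,V)$, possibly at random, to $X_1$. Hence, $W_1$ is independent of $(V,X_2)$, and

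$$(W_1,X_1)\to V\to(W_2,X_2)\tag{2}$$

is a Markov chain. The power constraints are $\mathbb E\|X_i\|^2\le NP_i$. The outer bounds allow transmitter 1 to know $V$ in advance, whereas the achievable schemes use the link causally.

A rate pair is achievable if there are codes whose rates approach it, whose error probabilities vanish, and for which $I(W_2;Y_1)/N\to0$. The message $W_1$ is automatically hidden from receiver 2. The set of achievable pairs is the secrecy capacity region $\mathcal C(C_G)$. It is denoted by $\mathcal C(\infty)$ when $V$ may have any finite alphabet.

For single antennas, with nonzero gains and powers, the channel is rescaled to

$$y_1=x_1+x_2+z_1,\qquad y_2=x_2+z_2,\tag{3}$$

with input powers $S=\mathrm{SNR}_1$ and $P=\mathrm{INR}$. The noise variances are $1$ and $\nu=\mathrm{INR}/\mathrm{SNR}_2$. Let $s=1+S$ and $q=s+P$. The channel is symmetric if $\mathrm{SNR}_1=\mathrm{SNR}_2=\mathrm{SNR}$.

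## III. Secrecy Capacity Region of the MIMO Z-IC

Let $F_1=[H_1\ \ H_c]$ and $F_2=[0\ \ H_2]$. Let $Q\succeq0$ be the covariance of the signal that carries $W_1$. Let $K\succeq0$, with diagonal blocks $K_{11},K_{22}$, be the joint covariance of the signals that the two transmitters send for $W_2$. The pair $(Q,K)$ is *admissible* if $\operatorname{tr}(Q+K_{11})\le P_1$ and $\operatorname{tr}K_{22}\le P_2$.

With $\Phi=I+H_1QH_1^T$, define $\mathcal R$ as the union, over admissible pairs, of the nonnegative rates satisfying

$$R_1\le0.5\log|\Phi|,\qquad R_2\le0.5\log|I+H_2K_{22}H_2^T|-0.5\log\frac{|\Phi+F_1KF_1^T|}{|\Phi|}.\tag{4}$$

In (4), the codeword of user 1 counts as Gaussian noise for the eavesdropper, although the eavesdropper decodes $W_1$. For a general code, this signal need not be Gaussian. However, decodability of $W_1$ forces it to have large entropy given $V$. Large entropy, in turn, implies that it can be strongly correlated with a Gaussian vector, which is then used to generate the noise of receiver 2. This leads to the following result.

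**Theorem 1.** For all channel matrices and powers, and every $C_G\le\infty$, $\ \mathcal C(C_G)\subseteq\mathcal R$.

*Proof:* See Appendix A.

**Theorem 2.** For admissible $(Q,K)$, the rates in (4) are achievable if $C_G\ge0.5\log|I+H_2K_{22}H_2^T|$. Consequently,

$$\mathcal C(C_G)=\mathcal R\quad\text{whenever}\quad C_G\ge\max_{\operatorname{tr}K_{22}\le P_2}0.5\log|I+H_2K_{22}H_2^T|.$$

*Proof:* See Appendix B.

*Remarks:*

- Above the threshold, no separate jamming signal is needed. The dirty paper codeword of user 1 provides the masking.
- For $P_1=0$, the bound on $R_2$ is the capacity of the MIMO wiretap channel [11]–[13].

## IV. The Single-Antenna Z-IC

### A. The boundary in closed form

Write $R_1=0.5\log a$ with $1\le a\le s$. Let $g=\sqrt{s-a}$, which is the amplitude left to transmitter 1 for cancelation. For $a<s$, define

$$x_*=\frac{s-\nu+\sqrt{(s-\nu)^2+4\nu g^2}}{2g},\qquad x=\min\{\sqrt P,x_*\}.$$

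For $a=s$, set $x=\sqrt P$ if $\nu<s$, and $x=0$ otherwise.

**Theorem 3.** The largest $R_2$ with $(0.5\log a,R_2)\in\mathcal R$ is

$$R_2^*(a)=0.5\log\Big(1+\frac{x^2}{\nu}\Big)-0.5\log\Big(1+\frac{((x-g)^+)^2}{a}\Big).\tag{5}$$

This boundary point belongs to $\mathcal C(C_G)$ if $C_G\ge0.5\log(1+x^2/\nu)$. In particular, if $\mathrm{INR}\ge\mathrm{SNR}_2(1+\mathrm{SNR}_1)$, half a bit of cooperation gives $\mathcal C(C_G)=\mathcal R$.

*Proof:* See Appendix C.

### B. The rate at which cooperation stops helping

In the remaining case, the threshold in Theorem 2 cannot be lowered.

**Theorem 4.** Let $\mathrm{INR}<\mathrm{SNR}_2(1+\mathrm{SNR}_1)$, i.e., $\nu<s$. A boundary point with $0<g<\sqrt P<x_*$ belongs to $\mathcal C(C_G)$ if and only if $C_G\ge0.5\log(1+\mathrm{SNR}_2)$. Consequently,

$$\mathcal C(C_G)=\mathcal C(\infty)\iff C_G\ge0.5\log(1+\mathrm{SNR}_2).$$

*Proof:* See Appendix D.

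### C. High interference regime: the corner with maximal $R_1$

At $a=s$, transmitter 1 cancels nothing. It then needs the interference only modulo a lattice, which can cost less than the whole codeword. The next theorem shows that the resulting saving is the largest possible.

**Theorem 5.** Let $1\le\nu\le S/8$ and $P\ge2s$. The corner $(0.5\log s,R_2^*(s))$ belongs to $\mathcal C(C_G)$ if and only if

$$C_G\ge C_L\triangleq0.5\log\frac{(1+\mathrm{SNR}_1)^2(1+\mathrm{SNR}_2)}{\mathrm{SNR}_1\cdot\mathrm{INR}}.\tag{6}$$

*Proof:* See Appendix E.

*Remarks:*

- For the symmetric channel, the hypotheses read $2(1+\mathrm{SNR})\le\mathrm{INR}\le\mathrm{SNR}^2/8$.
- The required cooperation rate is discontinuous along the boundary. By Theorem 4, points arbitrarily close to the corner need $0.5\log(1+\mathrm{SNR}_2)$. The corner itself needs $0.5\log(SP/s^2)$ less.

### D. Relation with the deterministic model

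Let $m\approx0.5\log\mathrm{SNR}$ and $n\approx0.5\log\mathrm{INR}$. The deterministic region of [1] stops growing at cooperation rate $n$ when $n\le m$, and at $2m-n$ when $m<n<2m$. The rate $C_L\approx2m-n$ is the Gaussian counterpart of the second value. In contrast, Theorem 4 shows that the Gaussian region reaches its final form only at about $m$, in both regimes.

## V. Numerical Results and Discussion

Consider the high interference example of [1], with $\mathrm{SNR}=100$ and $\mathrm{INR}=225$. Four boundary points are listed below, in bits per channel use.

| $a$ | $R_1$ | $R_2^*(a)$ | Sufficient $C_G$ | Shown to be necessary |
|---|---|---|---|---|
| 1 | 0 | 2.76 | 2.77 | no |
| 50 | 2.82 | 2.75 | 3.23 | no |
| 92 | 3.26 | 2.65 | 3.33 | yes (Theorem 4) |
| 101 | 3.33 | 2.48 | 2.76 | yes (Theorem 5) |

The individual bounds of [1, Theorem 6] give the rectangle $R_1\le3.33$, $R_2\le2.76$. The table shows that its corner cannot be reached with any amount of cooperation.

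## VI. Conclusions

The secrecy capacity region of the MIMO Gaussian Z-IC was determined for cooperation rates at least equal to the capacity of link 2. For single antennas, this threshold was shown to be exact when $\mathrm{INR}<\mathrm{SNR}_2(1+\mathrm{SNR}_1)$. Under the hypotheses of Theorem 5, a lattice scheme was shown to use the least possible cooperation at the corner with maximal $R_1$. The entire region at smaller cooperation rates remains open.

## Appendix

### A. Proof of Theorem 1

The following form of Talagrand's inequality is used [17, Theorem 2.3]. Let $\mathbf a\in\mathbb R^N$ have a finite second moment and finite $h(\mathbf a|T)$. Then $\mathbf a$ can be coupled with a standard Gaussian vector $\mathbf g$, independent of $T$, so that

$$\mathbb E\langle\mathbf a,\mathbf g\rangle\ge N(2\pi e)^{-1/2}e^{h(\mathbf a|T)/N}.\tag{7}$$

A matrix version is needed.

**Lemma 1.** Let $V$ take finitely many values. Let $A=J+Z$ be a $d\times N$ block, where $\mathbb E\|J\|^2<\infty$ and $Z$ is standard Gaussian and independent of $(J,V)$. Put $\eta=[h(A|V)-h(Z)]/N$. Then $A$ can be coupled with a standard Gaussian block $G$, independent of $V$, so that $M=\mathbb E[AG^T]/N$ satisfies

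$$MM^T\succeq I,\qquad\log|M|\ge\eta.$$

*Proof:* The laws of $(V,A,G)$ with the prescribed marginals of $(V,A)$ and $(V,G)$ form a convex, weakly compact set. On this set $M$ is continuous, since the second moments are fixed. Hence, the symmetric parts $(M+M^T)/2$ form a compact convex set $\mathcal S$. The set

$$\mathcal P=\{B=B^T:\ B\succeq I,\ \log|B|\ge\eta\}$$

is closed and convex.

Suppose that $\mathcal S\cap\mathcal P=\emptyset$. Then some symmetric $L$ satisfies

$$\max_{B\in\mathcal S}\operatorname{tr}(LB)<\inf_{B\in\mathcal P}\operatorname{tr}(LB).\tag{8}$$

As $\mathcal P$ is closed under adding positive semidefinite matrices, $L\succeq0$. Rotating $A$ and $G$ by the same orthogonal matrix, $L$ may be taken to be diagonal.

Let $\mathbf a_1,\dots,\mathbf a_d$ be the rows of $A$, and put

$$T_j=(V,\mathbf a_1,\dots,\mathbf a_{j-1}),\qquad\mu_j=(2\pi e)^{-1/2}e^{h(\mathbf a_j|T_j)/N}.$$

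Conditioning further on $J$ shows that $\mu_j\ge1$. The chain rule gives $\sum_j\log\mu_j=\eta$. Thus, $\operatorname{diag}(\mu_j)\in\mathcal P$.

Draw $\mathbf g_j$ given $(T_j,\mathbf a_j)$ as in (7), using fresh randomness for each $j$. Then $\mathbf g_j$ is independent of $(T_j,\mathbf g_1,\dots,\mathbf g_{j-1})$. The rows $\mathbf g_j$ therefore form a standard Gaussian block independent of $V$, with $M_{jj}\ge\mu_j$. This contradicts (8).

Hence, some $M$ has its symmetric part $B$ in $\mathcal P$. Since $\|Mw\|\,\|w\|\ge w^TBw\ge\|w\|^2$ for all $w$, the singular values of $M$ are at least $1$. Finally, $B^{-1/2}(M-B)B^{-1/2}$ is skew-symmetric, so

$$|M|=|B|\,\big|I+B^{-1/2}(M-B)B^{-1/2}\big|\ge|B|.\qquad\blacksquare$$

The next lemma is the known tightness of Sato's bound for Gaussian wiretap channels [11]–[13]. A short proof is included for the form needed here.

**Lemma 2.** Let $u\sim\mathcal N(0,K)$, and let $D_1,D_2$ be matrices. Put

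$$f(K')=0.5\log\frac{|I+D_2K'D_2^T|}{|I+D_1K'D_1^T|}.$$

For every $\delta>0$, there are jointly Gaussian standard noises $n_1,n_2$, independent of $u$, such that $\Psi=\mathbb E[n_2n_1^T]$ has operator norm less than $1$ and

$$I(u;D_2u+n_2\,|\,D_1u+n_1)\le\max_{0\preceq K'\preceq K}f(K')+\delta.$$

*Proof:* Absorbing $K^{1/2}$ into the $D_i$, assume $K=I$. Choose an invertible $T$ with

$$T^T(I+D_1^TD_1)T=I,\qquad T^T(I+D_2^TD_2)T=\operatorname{diag}(\lambda_j).$$

For $\epsilon>0$, define $B$ by $T^T(I+B)T=\operatorname{diag}(\max\{\lambda_j,1\}+\epsilon)$. Then $B\succ D_i^TD_i$, so $E_i=D_iB^{-1/2}$ has norm less than $1$.

Let $\tilde y=B^{1/2}u+\tilde n$, with $\tilde n$ standard Gaussian. Generate output $i$ as $E_i\tilde y$ plus independent noise of covariance $I-E_iE_i^T$. This gives the required marginals, with $\Psi=E_2E_1^T$. The conditional mutual information is at most

$$I(u;\tilde y)-I(u;D_1u+n_1)=0.5\sum_j\log(\max\{\lambda_j,1\}+\epsilon).$$

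Let $\Pi$ be the orthogonal projection onto the span of the columns of $T$ with $\lambda_j>1$. Then $f(\Pi)=0.5\sum_{\lambda_j>1}\log\lambda_j$. Taking $\epsilon$ small completes the proof. $\blacksquare$

Now consider a sequence of codes achieving $(R_1,R_2)$. Put

$$\bar X=\mathbb E[X_1|V],\qquad A=H_1(X_1-\bar X)+Z_1.$$

By Fano's inequality and (2),

$$NR_1-o(N)\le I(W_1;Y_1|V,X_2)=I(W_1;A|V)\le h(A|V)-h(Z_1).$$

Take $G$ and $M$ from Lemma 1, drawing $G$ from $(V,A)$ alone. By (2), $G$ is independent of $(V,W_2,X_2)$. With $\Phi=MM^T$,

$$R_1\le0.5\log|\Phi|+o(1).\tag{9}$$

*Choice of $(Q,K)$.* Let $\Sigma=\mathbb E[(X_1-\bar X)(X_1-\bar X)^T]/N$. The blocks $A-MG$ and $G$ are uncorrelated when averaged over time. Hence,

$$0\preceq\Phi-I\preceq H_1\Sigma H_1^T.$$

It follows that $\Phi=I+H_1QH_1^T$ for some $0\preceq Q\preceq\Sigma$. Indeed, if $D^\dagger$ is the pseudoinverse of $D=H_1\Sigma^{1/2}$, one can take $Q=\Sigma^{1/2}D^\dagger(\Phi-I)(D^\dagger)^T\Sigma^{1/2}$. Define

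$$K=\frac1N\mathbb E\left[\begin{pmatrix}\bar X\\X_2\end{pmatrix}\begin{pmatrix}\bar X\\X_2\end{pmatrix}^{T}\right]+\begin{pmatrix}\Sigma-Q&0\\0&0\end{pmatrix}.$$

Then $(Q,K')$ is admissible for all $0\preceq K'\preceq K$.

*Choice of the noise.* Apply Lemma 2 with $D_1=M^{-1}F_1$ and $D_2=F_2$. Write $y_1=F_1u+Mn_1$ and $y_2=F_2u+n_2$ for the resulting single-letter Gaussian model. For the code, define

$$Y_2'=H_2X_2+\Psi G+(I-\Psi\Psi^T)^{1/2}\Xi_1.$$

The noise in $Y_2'$ is standard Gaussian and independent of $(W_2,X_2)$. Thus, $(W_2,Y_2')$ has the law of $(W_2,Y_2)$. Fano's inequality and the secrecy constraint give

$$NR_2-o(N)\le I(W_2;Y_2'|Y_1)\le h(Y_2'|Y_1)-h(Y_2'|Y_1,W_2,X_2,G).\tag{10}$$

The last term equals $Nh(n_2|n_1)$.

By (2), $A$ is uncorrelated with $(\bar X,X_2)$. Since $Y_1=H_1\bar X+H_cX_2+A$,

$$\tfrac1N\mathbb E[Y_1Y_1^T]=F_1KF_1^T+\Phi,\qquad\tfrac1N\mathbb E[Y_1Y_2'^T]=F_1KF_2^T+M\Psi^T,$$

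$$\tfrac1N\mathbb E[Y_2'Y_2'^T]=F_2KF_2^T+I.$$

These are the second moments of $(y_1,y_2)$. The maximum entropy property therefore gives $h(Y_2'|Y_1)\le Nh(y_2|y_1)$, and hence

$$R_2\le I(u;y_2|y_1)+o(1)\le\max_{0\preceq K'\preceq K}f(K')+\delta+o(1).$$

Here, $f(K')$ is the bound on $R_2$ in (4) for the pair $(Q,K')$. Together with (9) and the compactness of $\mathcal R$, this completes the proof.

### B. Proof of Theorem 2

The following lemma adds secrecy to a reliable scheme.

**Lemma 3.** Suppose that, for every $\epsilon>0$, there is a scheme of length $N\ge1/\epsilon$, using public randomness $\Omega$, with these properties:

- The transmitters send independent uniform bit strings $L_1,L_2$, whose rates are within $\epsilon$ of $\rho_1,\rho_2$. Each is decoded by its receiver with error probability at most $\epsilon$.
- The link rate is at most $C_G+\epsilon$, and the power constraints hold on average over $\Omega$.
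- $h(Y_1|\Omega)-h(Z_1)\le N(\ell+\epsilon)$.

Then $(\rho_1,(\rho_1+\rho_2-\ell)^+)\in\mathcal C(C_G)$.

*Proof:* By Fano's inequality,

$$h(Y_1|L_2,\Omega)\ge h(Z_1)+I(L_1;Y_1|L_2,\Omega)\ge h(Z_1)+N(\rho_1-O(\epsilon)).$$

Hence, $H(L_2|Y_1,\Omega)\ge N(\rho_1+\rho_2-\ell-O(\epsilon))$.

Repeat the scheme independently $b$ times. By privacy amplification [22], at any rate below this equivocation there is a surjective linear map $\phi$ with $I(\phi(L_2^b);Y_1^b,\Omega^b)=o(b)$. Transmitter 2 draws $L_2^b$ uniformly from $\phi^{-1}(W_2)$, so $L_2^b$ is still i.i.d. uniform. Also, set $W_1=L_1^b$.

The remaining decoding errors are removed by sending Slepian–Wolf bin indices of $L_1^b$ and $L_2^b$, of rate $O(\epsilon)$, in separate time slots. This reduces the rates, and increases the leakage per channel use, by $O(\epsilon)$. The link is operated one block ahead, which makes the scheme causal.

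By Markov's inequality and the law of large numbers, some value of $\Omega^b$ has small error probability, leakage $O(\epsilon)$ per channel use, and powers within $\epsilon$ of the constraints. An idle fraction $O(\epsilon)$ of the time restores the power and link constraints. Letting $b\to\infty$ and then $\epsilon\to0$ proves the claim. $\blacksquare$

Next, lattice dirty paper coding [20] is recalled. Consider $y=w+i+z$, with input power $\lambda$, interference $i$ and unit noise. Let $\alpha=\lambda/(1+\lambda)$, and let $\Lambda\subset\mathbb R^k$ have second moment $\lambda$ per dimension. With a code symbol $c$ and a public uniform dither $d$, the encoder sends

$$w=[c-\alpha i-d]\bmod\Lambda.\tag{11}$$

Then $w$ has zero mean and power $\lambda$, and it is independent of $(c,i)$. The receiver forms

$$[\alpha y+d]\bmod\Lambda=[c+\alpha z-(1-\alpha)w]\bmod\Lambda,$$

in which the noise has power $\alpha$. So every rate below $\frac1k\log\operatorname{vol}(\Lambda)-0.5\log(2\pi e\alpha)$ is achievable.

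By [23], there are lattices with the following two properties as $k\to\infty$:

- $\frac1k\log\operatorname{vol}(\Lambda)\to0.5\log(2\pi e\lambda)$.
- A white Gaussian vector of any fixed variance below $\lambda$ lies in the Voronoi region with probability tending to $1$.

With these lattices, the rate tends to $0.5\log(1+\lambda)$.

Now fix $(Q,K)$. Draw a codebook of pairs $(\bar X,X_2)$ with i.i.d. $\mathcal N(0,K)$ columns, at a rate just below $\rho_2=0.5\log|I+H_2K_{22}H_2^T|$. Transmitter 2 sends $X_2(L_2)$, which receiver 2 can decode, and passes $L_2$ over the link.

Transmitter 1 sends $\bar X(L_2)$ plus a signal of time-averaged covariance $Q$. This signal is formed by applying (11) on each singular mode of $H_1Q^{1/2}$, against the known interference $H_1\bar X+H_cX_2$. It approaches the rate $\rho_1=0.5\log|\Phi|$ and is independent of $(\bar X,X_2)$.

Let $\Omega$ consist of the codebooks and the dithers. The maximum entropy bound allows $\ell=0.5\log|\Phi+F_1KF_1^T|$, and Lemma 3 gives (4). The second assertion follows from Theorem 1.

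### C. Proof of Theorem 3

For $g>0$, $x_*$ is the positive root of

$$p(t)=gt^2-(s-\nu)t-g\nu.$$

Since $p(g)=-ag<0$, it follows that $x_*>g$.

*Achievability.* Use Theorem 2 with $Q=a-1$, and with $K$ the covariance of $(-\min\{g,x\}\,\xi,\ x\xi)$, where $\xi$ is standard Gaussian. If $\nu\ge s$ and $g>0$, then $p(\sqrt\nu)\ge0$. Hence, $x^2\le\nu$, and half a bit suffices.

*Converse.* If $a=s$ and $\nu\ge s$, then (4) forces $K_{11}=0$ and $R_2=0$. Consider the other cases, and use $A$, $G$ and the scalar $M$ of Appendix A. Put

$$\sigma^2=\mathbb E\|A\|^2/N,\qquad\kappa^2=\mathbb E\|\bar X\|^2/N.$$

Then $\sigma\ge M\ge\sqrt a-o(1)$ and $\kappa^2+\sigma^2\le s$, so $\kappa\le g+o(1)$.

For $r\in[0,1)$ and $\beta\in[0,1]$, let $Y_2'=X_2+r\sqrt\nu\,G+\Xi_{\nu(1-r^2)}$. By the Cauchy–Schwarz inequality,

$$\begin{aligned}\tfrac1N\mathbb E\|Y_2'-\beta Y_1\|^2&=\tfrac1N\mathbb E\|(1-\beta)X_2-\beta\bar X\|^2+\beta^2\sigma^2+\nu-2\beta r\sqrt\nu M\\&\le(1-\beta)^2P+2\beta(1-\beta)\kappa\sqrt P+\beta^2(\kappa^2+\sigma^2)+\nu-2\beta r\sqrt\nu M\\&\le v+o(1),\end{aligned}\tag{12}$$

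where

$$v=\big((1-\beta)\sqrt P+\beta g\big)^2+\beta^2a+\nu-2\beta r\sqrt{\nu a}.$$

As in (10),

$$NR_2-o(N)\le h(Y_2'|Y_1)-\tfrac N2\log\big(2\pi e\nu(1-r^2)\big)\le\tfrac N2\log\frac{v}{\nu(1-r^2)}+o(N).\tag{13}$$

If $\sqrt P\le g$, the choice $\beta=r=0$ gives (5). Otherwise, let $u=x-g>0$ and choose

$$r=\frac{u\sqrt\nu}{x\sqrt a},\qquad\beta=\frac{u(x^2+\nu)}{x(u^2+a)}.\tag{14}$$

These values are allowed, for the following reasons.

- For $g>0$, the ratio $(1+t^2/\nu)/(1+(t-g)^2/a)$ has a derivative with the sign of $-p(t)$, and it exceeds $1$ at $t=g$. So it exceeds $1$ at $t=x$, which means $r<1$. For $g=0$, $r^2=\nu/s<1$.
- One has $x(u^2+a)(1-\beta)=-p(x)\ge0$. So $\beta\le1$, with equality when $x=x_*$. In all cases, $(1-\beta)\sqrt P=(1-\beta)x$.

Consider the Gaussian model $y_2=x\xi+n_2$, $y_1=u\xi+n_1$, with noise variances $\nu$ and $a$ and correlation coefficient $r$. By (14), $y_1$ is a physically degraded version of $y_2$, and $\mathbb E[y_2|y_1]=\beta y_1$. Moreover, $v=\operatorname{Var}(y_2|y_1)$. Thus, (13) gives

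$$R_2\le I(\xi;y_2|y_1)=I(\xi;y_2)-I(\xi;y_1)=R_2^*(a).$$

Since $\mathcal R=\mathcal C(\infty)$, this completes the proof.

### D. Proof of Theorem 4

Write $B\simeq B'$ if $\mathbb E\|B-B'\|^2=o(N)$. The following continuity property is used (cf. [18]). For fixed $\tau>0$ and any side information $\Theta$,

$$B\simeq B'\ \Longrightarrow\ h(B+\Xi_\tau|\Theta)=h(B'+\Xi_\tau|\Theta)+o(N).\tag{15}$$

To see this, split the noise into parts of variances $t$ and $\tau-t$, and add them to $B'$ and $B-B'$, respectively. Then

$$I(B;B+\Xi_\tau|\Theta)\le I(B';B'+\Xi_t|\Theta)+o(N)\le I(B';B'+\Xi_\tau|\Theta)+\tfrac N2\log\tfrac\tau t+o(N).$$

Let $t\uparrow\tau$, and then exchange $B$ and $B'$.

Consider codes achieving a boundary point with $g<\sqrt P<x_*$. The case $g=0$, with $x_*=\infty$, is included for use in Appendix E. Here, $x=\sqrt P$ and $\beta,r\in(0,1)$.

All steps in (12) and (13) must be asymptotically tight. Tightness in (12) gives $\mathbb E\|X_2\|^2/N\to P$, $\kappa\to g$ and $\sigma,M\to\sqrt a$, as well as equality in the Cauchy–Schwarz step. Therefore,

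$$\bar X\simeq-(g/x)X_2,\qquad A\simeq\sqrt a\,G.\tag{16}$$

Since $H(W_1|Y_1)=o(N)$, tightness in (13) gives

$$h(Y_2'|Y_1,W_1)=\tfrac N2\log(2\pi ev)-o(N).$$

So the conditional law of $Y_2'$ given $(Y_1,W_1)$ has average divergence $o(N)$ from $\mathcal N(\beta Y_1,vI)$. Talagrand's inequality [16] states that $\mathsf W_2^2(\mu,\gamma_v)\le2vD(\mu\|\gamma_v)$, where $\gamma_v=\mathcal N(0,vI)$ and $\mathsf W_2$ is the Wasserstein distance. Applied conditionally, it gives a standard Gaussian $G'$, independent of $(Y_1,W_1)$, with

$$Y_2'\simeq\beta Y_1+\sqrt v\,G'.\tag{17}$$

By (16), $Y_1\simeq(u/x)X_2+\sqrt a\,G$, where $G$ is independent of $X_2$. Hence, the laws of $X_2+\Xi_\nu$ and $cX_2+\Xi_t$ are within $o(\sqrt N)$ in $\mathsf W_2$, where

$$c=\beta u/x<1,\qquad t=\beta^2a+v.$$

Computing the variance of $y_2$ in the Gaussian model of Appendix C gives $c^2P+t=P+\nu$. In particular, $t>\nu$.

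Let $w(\tau)$ be the $\mathsf W_2$ distance between the law of $X_2+\Xi_\tau$ and $\gamma_{P+\tau}$. It is nonincreasing in $\tau$, so

$$w(\nu)\le c\,w(t/c^2)+o(\sqrt N)\le c\,w(\nu)+o(\sqrt N).$$

Thus, $w(\nu)=o(\sqrt N)$. By (15),

$$h(X_2+\Xi_\tau)=\tfrac N2\log\big(2\pi e(P+\tau)\big)+o(N)\qquad\text{for every }\tau>\nu.\tag{18}$$

Now let $g>0$. By (16), $X_2$ is approximated by a function of $V$, so $h(X_2+\Xi_\tau|V)=h(\Xi_\tau)+o(N)$. Hence,

$$NC_G\ge I(V;X_2+\Xi_\tau)=\tfrac N2\log(1+P/\tau)+o(N).$$

Letting $\tau\downarrow\nu$ proves necessity, and Theorem 2 gives sufficiency. Finally, boundary points with $0<g<\sqrt P<x_*$ exist, because $x_*\to\infty$ as $g\downarrow0$ when $\nu<s$.

### E. Proof of Theorem 5

Let $\alpha=S/s$.

*Achievability.* Take the lattices of Appendix B with $\lambda=S$. Let $\mathbf x\sim\mathcal N(0,PI_k)$ and $\mathbf t=\alpha\mathbf x\bmod\Lambda$, and let $\mathbf y$ be the corresponding output at receiver 2.

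Transmitter 2 uses a superposition code over $k$-dimensional symbols. The cloud centers are drawn as $\mathbf t$, at a rate just above $I(\mathbf t;\mathbf y)$. The satellites are drawn as $\mathbf x$ given $\mathbf t$, and the total rate is just below $I(\mathbf x;\mathbf y)$. The satellite rate is then below $I(\mathbf x;\mathbf y|\mathbf t)$, so receiver 2 decodes.

Only the cloud index is sent over the link, and this suffices for (11). Lemma 3, with $\ell=0.5\log q$, gives the corner. It remains to bound $I(\mathbf t;\mathbf y)$.

Let $\mathbf e=\alpha(\mathbf x-\mathbb E[\mathbf x|\mathbf y])$. It is Gaussian and independent of $\mathbf y$, with variance $\sigma_e^2=\alpha^2P\nu/(P+\nu)<S$. Let $\hat{\mathbf e}$ be its nearest lattice point. Then

$$I(\mathbf t;\mathbf y)\le\log\operatorname{vol}(\Lambda)-h(\mathbf e\bmod\Lambda)\le\log\operatorname{vol}(\Lambda)-h(\mathbf e)+H(\hat{\mathbf e}).$$

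Let $\delta=\Pr(\hat{\mathbf e}\ne0)$, which tends to $0$. Add to $\hat{\mathbf e}$ an independent vector uniform on the Voronoi region. Using $\|\hat{\mathbf e}\|\le2\|\mathbf e\|$ and the maximum entropy bound,

$$H(\hat{\mathbf e})\le\log2+\frac{\delta k}2\log\Big(1+\frac{4\sigma_e^2}{\delta S}\Big)+o(k)=o(k).$$

Hence, $I(\mathbf t;\mathbf y)/k\le0.5\log(S/\sigma_e^2)+o(1)=C_L+o(1)$.

*Converse.* Write $X=X_2$, $Y=Y_1$, $W=W_1$ and $A_1=X_1+Z_1$. Put $\theta=\nu/s$ and $\rho=P/q$. Appendix D applies with $g=0$. It gives $A_1\simeq\sqrt s\,G$ and $\mathbb E\langle X_1,X\rangle=o(N)$, and both inputs asymptotically use full power.

Here, $r^2=\theta$ and $\beta=(P+\nu)/q$. Also, $Y_2'\simeq(1-\theta)X+\theta Y+\Xi_{\nu(1-\theta)}$. Substituting this into (17) gives

$$X+Z'\simeq\rho Y+\sqrt{v'}\,G',\tag{19}$$

where $v'=v/(1-\theta)^2$. The block $Z'$ is Gaussian, has variance $\nu'=\nu/(1-\theta)$, and is independent of $(W,V,X_1,X,Z_1)$. Taking conditional expectations in (19) shows that $\mathbb E[X|Y,W]\simeq\rho Y$.

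**Step 1: Receiver 1 can estimate $U=X_1+\alpha X$.** For $t>1$, let $Y_t=Y+\Xi_{t-1}$. Then

$$I(W;Y_t)\le I(W;Y_t|V,X)\le\tfrac N2\log(1+S/t),\qquad I(W;Y)\ge\tfrac N2\log s-o(N).$$

The entropy power inequality gives $h(Y_t)-h(Y)\ge\frac N2\log\frac{q+t-1}q-o(N)$. Combining these,

$$h(Y_t|W)-h(Y|W)\ge\frac N2\log\frac{(q+t-1)\,s\,t}{q\,(t+S)}-o(N).$$

By de Bruijn's identity and the monotonicity of Fisher information, the left side is at most $(t-1)\mathcal J/2$. Here, $\mathcal J=\mathbb E\|\mathbb E[Z_1|Y,W]\|^2$ is the Fisher information of $Y$ given $W$. Letting $N\to\infty$ and then $t\downarrow1$ gives $\liminf\mathcal J/N\ge1/q+S/s$.

Let a tilde denote the error of the conditional mean given $(Y,W)$. The last bound says that

$$\mathbb E\|\tilde Z_1\|^2\le N\frac P{sq}+o(N).$$

Further, $\tilde A_1\simeq(P/q)A_1-(s/q)X$. Therefore,

$$\mathbb E\|\tilde A_1\|^2=N\frac{Ps}q+o(N),\qquad\mathbb E\langle\tilde A_1,\tilde Z_1\rangle=\mathbb E\langle\tilde A_1,Z_1\rangle=N\frac Pq+o(N).$$

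Since $U-\alpha Y=A_1/s-Z_1$,

$$\mathbb E\|\tilde U\|^2=\mathbb E\|\tilde A_1/s-\tilde Z_1\|^2\le N\frac P{sq}(1-2+1)+o(N)=o(N).$$

Consequently, the block

$$\frac{U-\alpha\rho Y}{1-\alpha\rho}=X_1+B,\qquad B=\frac{S}{s^2+P}(sX-PZ_1),$$

is approximated by a function of $(Y,W)$. The power of $B$ tends to $b=S^2P/(s^2+P)$, and $B$ is asymptotically uncorrelated with $X_1$.

**Step 2: An auxiliary output.** Define $T=X_1+B/4+\Xi_{3b/16}$. By the chain rule,

$$\begin{aligned}I(V,X_1;Y|W)&\ge I(V,X_1;T|W)-I(V,X_1;T|Y,W)\\&\ge I(X_1;T|V)-I(W;T)-I(V,X_1;T|Y,W).\end{aligned}\tag{20}$$

Given $(W,V,X_1,X)$, $T$ is distributed as $X_1+c_1X+\Xi_\tau$, where

$$c_1=\frac{Ss}{4(s^2+P)}<\frac14,\qquad c_1^2P+\tau=\frac b4,\qquad\tau\ge\frac{3b}{16}.$$

The hypotheses give $S\ge8$, $b\ge2S^2/(S+3)$ and $\nu'<S/7$. Hence,

$$\tau\ge3S/11>S/8+S/7>1+\nu'.\tag{21}$$

The three terms on the right of (20) are now bounded in turn.

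*First term.* The pair $(V,T)$ has the law of $(V,A_1+c_1X+\Xi_{\tau-1})$. By (15), $A_1$ may be replaced by $\sqrt s\,G$, which is independent of $(V,X)$. Put $D=c_1X+\Xi_\tau$, whose power is at most $b/4$. By (2) and the conditional entropy power inequality,

$$I(X_1;T|V)=h(D+\Xi_S|V)-h(D|V)+o(N)\ge\tfrac N2\log(1+4S/b)-o(N).$$

*Second term.* By (21), $\tau'=\tau-1-(1-c_1)^2\nu'$ is positive. The pair $(W,T)$ has the law of

$$\big(W,\ Y-(1-c_1)(X+Z')+\Xi_{\tau'}\big).$$

Let $c_2=s/P+c_1$. Then $1-(1-c_1)\rho=c_2\rho$. Also, $c_2\le1-c_1$, because $P\ge2s$. Therefore,

$$\begin{aligned}I(W;T)&\overset{(a)}=I\big(W;\,c_2\rho Y-(1-c_1)\sqrt{v'}G'+\Xi_{\tau'}\big)+o(N)\\&\overset{(b)}\le I\big(W;\,c_2(\rho Y+\sqrt{v'}G')+\Xi_{\tau'}\big)+o(N)\\&\overset{(c)}=I\big(W;\,c_2(X+Z')+\Xi_{\tau'}\big)+o(N)=o(N),\end{aligned}$$

where (a) and (c) follow from (19) and (15), and (b) is data processing, as $G'$ is independent of $(Y,W)$. The last equality holds because $(X,Z')$ is independent of $W$.

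*Third term.* Write $T=\frac14(X_1+B)+\frac34X_1+\Xi_{3b/16}$. By Step 1, $X_1+B$ is asymptotically known from $(Y,W)$. Estimating $X_1$ linearly from it leaves an error of power $Sb/(S+b)+o(1)$. Hence, the error in estimating $T$ has power at most

$$\frac9{16}\cdot\frac{Sb}{S+b}+\frac{3b}{16}+o(1)=\frac{3b}{16}\cdot\frac{4S+b}{S+b}+o(1).$$

As $h(T|Y,W,V,X_1)\ge h(\Xi_{3b/16})$, it follows that

$$I(V,X_1;T|Y,W)\le\tfrac N2\log\frac{4S+b}{S+b}+o(N).$$

Substituting the three bounds into (20),

$$I(V,X_1;Y|W)\ge\tfrac N2\log\Big(1+\frac Sb\Big)-o(N)=\tfrac N2\log\frac{sq}{SP}-o(N).\tag{22}$$

**Step 3: The cooperation rate.** One has

$$h(Y|W)=h(Y)-I(W;Y)\le\tfrac N2\log(2\pi eq/s)+o(N).$$

By (2) and (22),

$$I(X;X+Z_1|V)=h(Y|W)-I(V,X_1;Y|W)-h(Z_1)\le\tfrac N2\log\frac{SP}{s^2}+o(N).$$

For $t>\nu\ge1$, the block $X+\Xi_t$ is a degraded version of $X+Z_1$. Using (18),

$$NC_G\ge I(X;X+\Xi_t)-I(X;X+\Xi_t|V)\ge\tfrac N2\log\Big(1+\frac Pt\Big)-\tfrac N2\log\frac{SP}{s^2}-o(N).$$

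Letting $t\downarrow\nu$ gives $C_G\ge C_L$. This completes the proof.
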